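# Topology Inference for Network Systems from the Arrow of Time: Identifiability and Sample Complexity under Unknown Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We infer the directed topology of a consensus-type network from one noisy trajectory. The process noise variance is known. The sensor noise is an unknown time-reversible Gaussian process, which may be colored and correlated across nodes. Such noise corrupts the symmetric part of every lagged covariance, so we use only the skew-symmetric parts. Under a mild spectral condition, they determine the topology matrix $W$ on the smallest subspace that contains $\mathbf 1$ and is invariant under $W$ and $W^{\mathsf T}$. This is the whole space for generic weights on every rooted digraph, and for Laplacian weights on all but an exponentially small fraction of digraphs. For generic $W$, two lags suffice. For dense random digraphs on $n$ nodes, exact recovery takes $n^3$ observations up to logarithmic factors, and a polynomial-time algorithm attains this. Asymptotically and marginally stable systems are both covered.

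## I. Introduction

Li, He, Chen and Guan [1] study the network system (NS)
$$x_t=Wx_{t-1}+\theta_{t-1},\qquad y_t=x_t+\upsilon_t. \tag{1}$$
They estimate $W$ by $\widehat W_c=\Sigma_1(\Sigma_0-\sigma_\upsilon^2I)^{-1}$, where $\Sigma_0$ and $\Sigma_1$ are the sample covariances of $y$ at lags zero and one. Their starting point is that a symmetric statistic, such as Pearson's coefficient, cannot orient an edge.

***Motivations:*** Two difficulties run through [1]. Sensor noise biases the sample matrices, and marginal stability makes them diverge. Both affect only the *symmetric* parts. The matrix $\Sigma_1-\Sigma_1^{\mathsf T}$ converges in either stability regime, and its limit is unaffected even by colored sensor noise. This suggests reversing the starting point of [1]:

*If everything symmetric is discarded, does the remainder still determine the topology?*

One might expect to learn only $W-W^{\mathsf T}$, in which a two-way link and a missing link look alike. We show that one usually learns all of $W$.

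***Contributions:***

- We find a rule, built from skew moments, that turns one exact pair $(a,Wa)$ into further exact pairs. We determine precisely which pairs it generates from the consensus vector (Theorem 1).
- We prove that it recovers $W$ for generic weights on any rooted digraph, and for the Laplacian rule of [1] on almost all digraphs (Theorem 2). The resulting estimator converges at rate $T^{-1/2}$ (Theorem 3).
- We show that exact recovery of a dense random digraph has sample complexity $n^{3+o(1)}$ (Theorem 4). The lower bound holds for all estimators, including those that use symmetric statistics.

***Organizations:*** Section II reviews earlier work and Section III sets up the problem. Sections IV and V give the method and its performance. Sections VI–VIII contain extensions, an example and conclusions. Proofs are in the Appendix.

## II. Related Work

*Inference from noisy states.* The correction in [1] needs white noise of known variance. Zhang et al. [2] give finite-sample guarantees for an instrumental-variable estimator under white noise of unknown covariance, provided $W$ is stable and invertible. Delayed instruments accommodate noise with a known finite memory [3]. We need no noise memory bound, invertibility or strict stability. In exchange, we use the process noise variance and the common row sum of $W$.

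*Time asymmetry.* Nolte et al. [4] used imaginary cross-spectra because they ignore mixtures of independent sources, and [5] uses such statistics to find subspaces of interacting sources. Time reversal is also used to test the direction of an interaction [6] and to measure directional structure [7]. We borrow this noise cancellation. To our knowledge, it has not been shown to leave enough information to recover the coupling matrix.

*Spectral reconstruction.* Shahrampour and Preciado [8] use a known eigenpair to calibrate the input spectrum. They recover networks without two-way links from the imaginary part of the *inverse* spectral density. That inversion needs the uncorrupted real part, which is unavailable here.

*Proof techniques.* Our rule is related to isotropic Krylov subspaces [9]. We also adapt the use of box constraints for binary recovery [10], entropy bounds as in [11], and iterative correction of discrete estimates [12]. Reduction modulo a prime is a standard device for random integer matrices.

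## III. Preliminaries and Problem Formulation

### A. Graph Basics and Notations

The adjacency matrix $A$ has zero diagonal, and $a_{ij}>0$ when node $i$ listens to node $j$. Its Laplacian is $L(A)=\operatorname{diag}(A\mathbf 1)-A$. A digraph is *rooted* if information from some node reaches all others.

Let $\mathbf e=\mathbf 1/\sqrt n$, $\Pi=\mathbf e\mathbf e^{\mathsf T}$ and $\Pi_\perp=I-\Pi$, and let $e_i$ be the coordinate vectors. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The norms $\|\cdot\|_1$, $\|\cdot\|_{\max}$ and the product $\circ$ are entrywise. Positive constants $c,C$ may change between lines.

### B. System Model

We consider (1) with $n\ge2$, $x_0=0$ and i.i.d. $\theta_t\sim N(0,I)$, the known variance having been scaled to one. Fix a known $\alpha\in(0,1]$. Let $\mathcal W_\alpha$ consist of the real matrices with $W\mathbf 1=\alpha\mathbf 1$ whose other $n-1$ eigenvalues lie in the open unit disc. As in the weight rules of [1], $\alpha=1$ gives marginal stability and $\alpha<1$ gives asymptotic stability. On this class,
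$$J(W)=\|W\|+\sum_{t\ge0}\|\Pi_\perp W^t\|<\infty .$$

**Assumption 1** (Reversible sensor noise). The process $\upsilon$ is centered, Gaussian and independent of $\theta$. Every matrix $\mathbb E\,\upsilon_s\upsilon_t^{\mathsf T}$ is symmetric, and every finite stack $(\upsilon_1,\dots,\upsilon_T)$ has covariance at most $\nu I$.

For stationary noise, the symmetry is exactly time reversibility. The assumption covers independent sensors with arbitrary bounded spectra, white noise with arbitrary covariance, and fixed linear mixtures of independent sources with bounded spectra.

### C. Basic Inference Principle and Problem of Interest

Define the sample and population *skew moments*
$$\widehat K_j=\frac1T\sum_{t=1}^T\big(y_{t+j}y_t^{\mathsf T}-y_ty_{t+j}^{\mathsf T}\big),\qquad K_j=\sum_{t\ge0}W^t\big(W^j-(W^j)^{\mathsf T}\big)(W^t)^{\mathsf T}.$$
Thus $K_0=0$. We abbreviate $K=K_1$.

**Lemma 1.** *Let $W\in\mathcal W_\alpha$, $T\ge n$, $\delta\in(0,1/2)$ and $\ell=\log(2/\delta)$. The series for $K_j$ converges. For fixed unit vectors $a,b$, each of the bounds*
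$$|a^{\mathsf T}(\widehat K_j-K_j)b|\le C\ell/\sqrt T,\qquad \|\widehat K_j-K_j\|\le C\ell\sqrt{n/T}$$
*holds with probability at least $1-\delta$. The constant depends only on $j$, $\nu$ and an upper bound for $J(W)$.*

*Proof.* See Appendix A.

The problem is to recover $W$ from these matrices.

## IV. The Proposed Topology Inference Method

### A. Propagating Exact Pairs

Telescoping the series, and comparing it term by term, gives
$$K-WKW^{\mathsf T}=W-W^{\mathsf T}, \tag{2}$$
$$K_{j+1}-K_jW^{\mathsf T}=W^jK\qquad(j\ge0). \tag{3}$$
Since $K$ is skew, $I-K^2\succeq I$. For $a,b\in\mathbb R^n$, set
$$k=(I-K^2)^{-1}(a-Kb),\qquad k'=(I-K^2)^{-1}(b-Ka),\qquad c_j=K_{j+1}k-K_jk',$$
and define $\Omega_j(a,b)=(c_j,c_{j+1})$. These linear maps depend only on the skew moments.

**Lemma 2.** *The matrix $E=I+KW^{\mathsf T}$ is invertible. With $Z=KE^{-1}$,*
$$\Omega_j(a,Wa)=(W^jZa,\;W^{j+1}Za).$$

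*Proof.* By (2), $WE=K+W^{\mathsf T}$. Hence
$$(I-KW)E=I-K^2,\qquad (W-K)E=(I-K^2)W^{\mathsf T}.$$
So $E$ is invertible, and $b=Wa$ gives $k=E^{-1}a$ and $k'=W^{\mathsf T}k$. Now apply (3). ∎

One exact pair, $(\mathbf 1,\alpha\mathbf 1)$, is known in advance. When $\alpha=1$ it gives $k=k'=W^{\mathsf T}k$, which proves the following formula for the influence of each node on the consensus value.

**Corollary 1.** *For every $W\in\mathcal W_1$, the left eigenvector at eigenvalue one is proportional to $(I+K)^{-1}\mathbf 1$.*

### B. What the Skew Moments Determine

Let $\mathcal P_m$ be the smallest subspace of $\mathbb R^{2n}$ that contains $(\mathbf 1,\alpha\mathbf 1)$ and is invariant under $\Omega_0,\dots,\Omega_{m-2}$. It is computable from $K_1,\dots,K_m$. We call $W$ *recoverable from $m$ lags* if $\mathcal P_m=\{(a,Wa):a\in\mathbb R^n\}$.

Let $\mathcal R$ be the smallest subspace that contains $\mathbf 1$ and is invariant under $W$ and $W^{\mathsf T}$. We call $W$ *nonresonant* if it has no nonzero purely imaginary eigenvalue.

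**Theorem 1** (Identifiable part). *Let $W\in\mathcal W_\alpha$.*

*(i) If $W$ is nonresonant and $m\ge3+n-\operatorname{rank}[K,\mathbf 1]$, then*
$$\mathcal P_m=\{(a,Wa):a\in\mathcal R\}.$$
*Consequently, every $W'\in\mathcal W_\alpha$ with the same $K_1,\dots,K_m$ agrees with $W$ on $\mathcal R$.*

*(ii) Suppose $W'\in\mathcal W_\alpha$ agrees with $W$ on $\mathcal R$, and both restrict to symmetric maps of $\mathcal R^\perp$. For sufficiently large $\nu$, there are noises satisfying Assumption 1 under which the two observed processes have the same law.*

*Proof.* See Appendix B.

Part (i) allows singular and defective matrices. Part (ii) shows that nothing beyond $\mathcal R$ can be guaranteed in general. In particular, undirected networks have $\mathcal R=\operatorname{span}\mathbf 1$ and cannot be distinguished from one another.

### C. Which Networks Are Recoverable

**Theorem 2.**

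*(i) Lebesgue-almost every $W\in\mathcal W_\alpha$ is recoverable from two lags.*

*(ii) Fix any rooted digraph. For almost all positive edge weights with row sums below one, $W=\alpha(I-L(A))$ is recoverable from $n+2$ lags.*

*(iii) For all but a fraction $O(n2^{-n})$ of the unweighted digraphs on $n$ labeled nodes, the following holds. With $d_{\max}$ the largest in-degree, the Laplacian-rule matrix $W=\alpha(I-\gamma L(A)/d_{\max})$ is recoverable from $n+2$ lags for every $\gamma\in(0,1/2]$, and for all but at most $n/2$ values of $\gamma\in(0,1)$.*

*Proof.* See Appendix C.

**Remark 1.** The two lags in (i) are optimal. The class $\mathcal W_\alpha$ has dimension $n(n-1)$, exactly the number of free entries in two skew matrices.

## V. Inference Performance Analysis: Convergence and Sample Complexity

### A. A Fixed Network

- **Propagation estimator.** Form $\widehat\Omega_0,\dots,\widehat\Omega_{m-2}$ from the sample moments, and store $(\mathbf 1,\alpha\mathbf 1)$. Among the images of all stored pairs, store the one whose first component is farthest from the span of the stored first components. Repeat until $n$ pairs $(a_i,b_i)$ are stored. Return $\widehat W=[b_1,\dots,b_n][a_1,\dots,a_n]^{\dagger}$.

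**Theorem 3.** *Let $W$ be recoverable from $m$ lags, and let $\delta,\ell$ be as in Lemma 1. There is $C=C(W,m,\nu)$ such that, for $T\ge C\ell^2$ and every noise satisfying Assumption 1,*
$$\Pr\big\{\|\widehat W-W\|\le C\ell/\sqrt T\big\}\ge1-\delta.$$

*Proof.* See Appendix D.

This constant is not uniform in $W$. For typical large networks, we now determine the dependence on $n$.

### B. Large Random Networks

Fix $p\in(0,1)$, $\alpha,\gamma\in(0,1]$ and $\nu>0$. Let the $a_{ij}$, $i\ne j$, be independent Bernoulli$(p)$ variables. Let $W=W(A)$, where
$$W(B)=\alpha\big(I-\gamma L(B)/n\big).$$
This is the Laplacian rule with a known step size. The noise law may depend on the graph.

Equations (2) and (3) imply two relations that are *linear* in $W$:
$$K_2=WK_1+K_1W^{\mathsf T},\qquad K_3+K_1=WK_2+K_2W^{\mathsf T}+W-W^{\mathsf T}. \tag{4}$$
Their weighted sample residual is
$$F(M)=\Big(\sqrt n\,\big(\widehat K_2-M\widehat K_1-\widehat K_1M^{\mathsf T}\big),\ \ \widehat K_3+\widehat K_1-M\widehat K_2-\widehat K_2M^{\mathsf T}-M+M^{\mathsf T}\Big).$$

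- **Rounding estimator.** Put $B^{(0)}=0$ and $\lambda=n^{-2}\log^{-9}n$. Given $B^{(s)}$, solve the convex program
$$\min_B\ \tfrac12\|F(W(B))\|_F^2+\lambda\|B-B^{(s)}\|_1 \tag{5}$$
over $B\in[0,1]^{n\times n}$ with zero diagonal. Round the entries to obtain $B^{(s+1)}$. Return the matrix $\widehat A$ reached after $\lceil\log_2n\rceil$ rounds.

**Theorem 4** (Sample complexity). *As $n\to\infty$:*

*(i) If $T\ge n^3\log^{22}n$, then $\Pr\{\widehat A=A\}\to1$, uniformly over noises satisfying Assumption 1.*

*(ii) If $T=o(n^3/\log n)$, one can assign to each graph a stationary noise satisfying Assumption 1 so that every estimator of $A$ from $y_1,\dots,y_T$ fails with probability at least $\min\{p,1-p\}^2-o(1)$.*

*Proof.* See Appendices E and F.

The exponent comes from two-way links. Adding one changes $W$ by order $1/n$, but reversible noise can imitate its leading effect. Only its interaction with the rest of the network remains visible, and that has order $n^{-3/2}$.

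**Remark 2.** Compare white noise of known variance, with $\alpha<1$. There $\widehat W_c-W$ is the centered matrix $\Sigma_1-W(\Sigma_0-\sigma_\upsilon^2I)$ times an inverse that lies within $O(\sqrt{n/T})$ of a bounded deterministic matrix. The Hanson–Wright inequality gives entrywise error $O(\sqrt{\log n/T}+n/T)$, so $O(n^2\log n)$ observations suffice. Unknown reversible noise raises this to $n^{3+o(1)}$.

## VI. Extended Discussions

### A. Process Noise

Lemmas 1 and 2 and Theorem 1 use $\mathbf 1$ only as a known eigenvector. They therefore apply to any known process covariance $Q\succ0$, after the change of variables $x\mapsto Q^{-1/2}x$. In Theorem 4(i), knowledge of the process noise variance can be replaced by knowledge of $p$, as shown at the end of Appendix E.

### B. Limitations

Theorem 1 does not classify the ambiguity when $W$ is nonsymmetric on $\mathcal R^\perp$, as happens for balanced digraphs. The logarithmic exponents in Theorem 4 are not optimized. The noise in its lower bound is correlated between two sensors, so independent sensors may allow a smaller sample size.

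## VII. Numerical Example

We give an exact example. Let node 1 be a leader, let node 2 copy node 1, and let node 3 copy node 2. Then
$$W=\begin{bmatrix}1&0&0\\1&0&0\\0&1&0\end{bmatrix},\quad K_1=\begin{bmatrix}0&-1&-1\\1&0&-2\\1&2&0\end{bmatrix},\quad K_2=\begin{bmatrix}0&-1&-2\\1&0&-1\\2&1&0\end{bmatrix}.$$
Corollary 1 gives $(I+K_1)^{-1}\mathbf 1=e_1$, which identifies the leader. Applying $\Omega_0$ twice to $(\mathbf 1,\mathbf 1)$ produces
$$\big((0,1,1),(0,0,1)\big),\qquad \tfrac17\big((-4,-1,7),(-4,-4,-1)\big).$$
The three first components are independent. Two lags thus recover this singular, marginally stable $W$.

## VIII. Conclusions

The time-asymmetric part of one trajectory usually determines a directed consensus network, including its two-way links. No model of the sensor noise is needed beyond Assumption 1. For dense random digraphs, the required trajectory length is cubic in the number of nodes, up to logarithms. Balanced digraphs and the sample complexity of sparse graphs remain open.

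## Appendix

### A. Proof of Lemma 1

Since $W\Pi=\alpha\Pi$,
$$W^{t+1}-\alpha W^t=(W-\alpha I)\Pi_\perp W^t .$$
The right side is summable, so $\sup_t\|W^t\|\le C$. The power series $(1-z)/(1-\alpha z)$ has absolute coefficient sum at most two, so also $\sum_t\|W^{t+1}-W^t\|\le C$.

Every skew $Y$ satisfies $\Pi Y\Pi=0$. Applying this to $W^tY(W^t)^{\mathsf T}$ gives
$$\|W^tY(W^t)^{\mathsf T}\|\le C\|\Pi_\perp W^t\|\,\|Y\|, \tag{6}$$
so the series for $K_j$ converges. By Assumption 1, the sensor noise cancels from the mean of the $t$-th summand of $\widehat K_j$. That mean is $K_j-W^tK_j(W^t)^{\mathsf T}$. By (6), $\|\mathbb E\widehat K_j-K_j\|\le C/T$.

For skew $Y$, we have $a^{\mathsf T}Yb=a^{\mathsf T}Y\Pi_\perp b-(\Pi b)^{\mathsf T}Y\Pi_\perp a$. It therefore suffices to control the fluctuation of $\widehat K_j\Pi_\perp$. Put $r_t=\Pi_\perp y_t$, with $y_t=0$ for $t\le0$. Then
$$T\widehat K_j\Pi_\perp=\sum_{t=1}^T(y_{t+j}-y_{t-j})r_t^{\mathsf T}-\sum_{t=T+1}^{T+j}y_{t-j}r_t^{\mathsf T}.$$

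By the summability above, both sequences in the first sum have stacked covariance at most $CI$. The Hanson–Wright inequality [13] bounds the deviation of any fixed unit bilinear form of that sum by $C(\sqrt{Ts}+s)$, with probability $1-2e^{-s}$. Take $s=C\ell$ for fixed vectors. For the spectral norm, take $s=C(n+\ell)$ and a $1/4$-net of the sphere.

In the second sum, Gaussian tail bounds give $\|y_{t-j}\|\le C\sqrt{T\ell}$, $\|r_t\|\le C\sqrt{n\ell}$ and $|b^{\mathsf T}r_t|\le C\sqrt\ell$. The mean of that sum is bounded in the same way by Cauchy–Schwarz. Dividing by $T$ proves both claims. ∎

### B. Proof of Theorem 1

By Lemma 2, $\mathcal P_m=\{(a,Wa):a\in\mathcal N\}$, where $\mathcal N$ is the smallest subspace containing $\mathbf 1$ and invariant under $W^jZ$ for $j\le m-2$. The space $\mathcal R$ is invariant under $K$, $E$ and $Z$, so $\mathcal N\subseteq\mathcal R$. For (i), it remains to show that $\mathcal N$ is invariant under $W$ and $W^{\mathsf T}$.

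*Part 1: Invariance under $W$.* Let $r=n-\operatorname{rank}[K,\mathbf 1]$, and define
$$\mathcal V_j=\operatorname{span}\mathbf 1+\sum_{i=0}^jW^iZ\mathcal N\subseteq\mathcal N,\qquad 0\le j\le r+1.$$
The map $(a,t)\mapsto Za+t\mathbf 1$ on $\mathbb R^{n+1}$ has a kernel of dimension $r+1$. Hence $\dim\mathcal V_0\ge\dim\mathcal N-r$, and $\mathcal V_j=\mathcal V_{j+1}$ for some $j\le r$. This space is $W$-invariant and contains $\mathbf 1$ and $Z\mathcal N$. By minimality it equals $\mathcal N$.

*Part 2: Invariance under $W^{\mathsf T}$.* Relative to $\mathcal N\oplus\mathcal N^\perp$, write
$$W=\begin{bmatrix}W_{11}&W_{12}\\0&W_{22}\end{bmatrix},\qquad K=\begin{bmatrix}*&X\\-X^{\mathsf T}&B\end{bmatrix},\qquad Y=W_{11}X+W_{12}B.$$
The second block column of (2) reads
$$W_{12}=X-YW_{22}^{\mathsf T},\qquad B-W_{22}BW_{22}^{\mathsf T}=W_{22}-W_{22}^{\mathsf T}.$$
These equations imply, respectively,
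$$Y(I+W_{22}^{\mathsf T}B)=W_{11}X+XB,\qquad (I-W_{22}B)(I+W_{22}^{\mathsf T}B)=I-B^2. \tag{7}$$
Since $B$ is skew, $I-W_{22}B$ is invertible. Define $H$ by $Y=-H(I-W_{22}B)$.

The space $\mathcal N^\perp$ is invariant under $Z^{\mathsf T}=-(I-WK)^{-1}K$. Thus, for some matrix $\Theta$,
$$X=-Y\Theta,\qquad B=(I-W_{22}B)\Theta.$$
Hence $X=HB$. Substitution in (7) gives $-H(I-B^2)=W_{11}HB+HB^2$, that is,
$$W_{11}HB=-H .$$
If $H\ne0$, an eigenvalue of $W_{11}$ times an eigenvalue of $B$ equals $-1$. The eigenvalues of $B$ are imaginary, so this contradicts nonresonance. Therefore $H=X=Y=0$ and $W_{12}=0$.

The claim about $W'$ follows by applying Lemma 2 to $W'$, which has the same $\mathcal P_m$.

*Part 3: Statement (ii).* Both systems split into independent components on $\mathcal R$ and $\mathcal R^\perp$, and the first components have the same law. The second components have stable symmetric transition matrices, so they satisfy Assumption 1 for large $\nu$. Give each system, as its sensor noise, an independent copy of the other's second component. The observed laws then coincide. ∎

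### C. Proof of Theorem 2

*(i)* The matrix $K$ is the unique skew solution of (2). Hence $\det[\mathbf 1,Z\mathbf 1,\dots,Z^{n-1}\mathbf 1]$ is a rational function of $W$. By Lemma 2, it suffices to show that it is not identically zero.

In an orthonormal basis beginning with $\mathbf e$, take a skew tridiagonal $Y$ with nonzero subdiagonal entries. Then $\mathbf 1$ is cyclic for $Y$. For small $s$, the matrix
$$W=\alpha\Pi+\tfrac s2\big(Y-\operatorname{diag}(Y\mathbf 1)\big)$$
lies in $\mathcal W_\alpha$ and has $Z=sY+O(s^2)$. The determinant is nonzero for small $s\ne0$.

*(ii)* A stochastic matrix with a positive diagonal and a rooted graph lies in $\mathcal W_1$, so $W\in\mathcal W_\alpha$. The matrix $\alpha(I-sL)$ is resonant only if $s\operatorname{Re}\mu=1$ for a nonreal eigenvalue $\mu$ of $L$. This excludes at most $n/2$ points on each ray of weights, hence a null set.

By Theorem 1, it now suffices to show that the polynomial $\det[\mathbf 1,L^{\mathsf T}\mathbf 1,\dots,(L^{\mathsf T})^{n-1}\mathbf 1]$ in the weights is nonzero. Set the weights outside a rooted spanning tree to zero. Let each non-root node $i$ listen to its parent with weight $w_i>0$, the $w_i$ being distinct and increasing away from the root.

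Then $L$ has simple eigenvalues $0$ and $w_j$. The eigenvector for $w_j$ has $u_j=1$, satisfies $u_i=w_iu_{\mathrm{parent}(i)}/(w_i-w_j)$ on the descendants of $j$, and vanishes elsewhere. All these eigenvectors are nonnegative, so no eigenvector of $L$ is orthogonal to $\mathbf 1$. Hence $\mathbf 1$ is cyclic for $L^{\mathsf T}$.

*(iii)* A uniform random digraph fails to be strongly connected with probability at most $\sum_{s=1}^{n-1}\binom ns2^{-s(n-s)}=O(n2^{-n})$. Resonance excludes at most $n/2$ values of $\gamma$, and Gershgorin's theorem rules it out for $\gamma\le1/2$. It remains to bound $\Pr\{\mathcal R\ne\mathbb R^n\}$.

The space $\mathcal R$ is generated from $\mathbf 1$ by the integer matrices $L,L^{\mathsf T}$. Reducing $\mathcal R\cap\mathbb Z^n$ modulo two gives a common invariant subspace of $\mathbb F_2^n$ of the same dimension. Its orthogonal complement is also invariant. So if $\mathcal R$ is proper, there is a common invariant $U\subset\mathbb F_2^n$ with $1\le d=\dim U\le n/2$. Modulo two, the rows of $L$ are independent and uniform on $\mathbf 1^\perp$.

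Suppose $U=\{0,u\}$. If $u=\mathbf 1$, then $L^{\mathsf T}u$ is uniform on $\mathbf 1^\perp$. Otherwise $Lu$ is uniform on $\mathbb F_2^n$, and given $Lu$, the vector $L^{\mathsf T}u$ is uniform on a set of size $2^{n-2}$. The total contribution of $d=1$ is at most $2^{2-n}+2^n2^{4-2n}$.

For $d\ge2$, let $h=\dim(U\cap U^\perp)$. Invariance means that $L$ annihilates $U\otimes U^\perp+U^\perp\otimes U$, which has dimension $2d(n-d)-h^2$. At most $n$ independent conditions among these hold automatically. The probability is therefore at most $2^{n+h^2-2d(n-d)}$.

Counting ordered bases of mutually orthogonal vectors gives at most $4\cdot2^{hn-h(h-1)/2-h^2}$ choices for $H=U\cap U^\perp$. There are at most $4\cdot2^{(d-h)(n-d-h)}$ choices for $U/H\subseteq H^\perp/H$. The union bound is thus
$$16\sum_{2\le d\le n/2}\ \sum_{h=0}^d2^{\,n-d(n-d)+h(h+1)/2}=O(2^{-n}).$$
Indeed, for large $n$ the exponent is at most $7-n$ when $d=2$, and at most $15-2n$ otherwise. ∎

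### D. Proof of Theorem 3

A run of the estimator is a list of choices, each naming a stored pair and an index $j$. There are finitely many lists. Call a list *good* if, with exact moments, its first components are independent.

A good list with fewer than $n$ pairs has a good extension. Otherwise, by Lemma 2, its pairs would span a proper invariant subspace of $\mathcal P_m$ containing the initial pair.

Along a good list, the distances compared by the estimator are continuous in the moments near their exact values. At those values, they are positive for good extensions and zero for the others. So in some neighborhood of the exact moments, the estimator follows only good lists.

For each complete good list, the output is smooth near the exact moments and equals $W$ there. Hence $\|\widehat W-W\|\le C\max_{j\le m}\|\widehat K_j-K_j\|$ in a neighborhood. Lemma 1 finishes the proof. ∎

### E. Proof of Theorem 4(i)

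Constants now depend only on $p,\alpha,\gamma,\nu$. Put
$$N=A-A^{\mathsf T},\quad w=\alpha\gamma/n,\quad \beta=\alpha(1-\gamma p),\quad \rho=\sqrt{\log n/n},\quad \epsilon=\log^{-4}n .$$
With probability $1-o(1)$, both $A$ and $N\circ N$ are within $C\sqrt n$ of their means in spectral norm, and their row and column sums are within $C\sqrt{n\log n}$ of their means [13]. On this event,
$$\|W-W_0\|\le C\rho,\qquad W_0=\alpha\Pi+\beta\Pi_\perp . \tag{8}$$
Thus $J(W)\le C$. Since $W-W^{\mathsf T}=wN$, (6) gives $\|K_1\|+\|K_2\|\le C/\sqrt n$.

On skew matrices, the inverse of $Y\mapsto Y-W_0YW_0$ is
$$Y\mapsto\frac{Y+\kappa(\Pi Y+Y\Pi)}{1-\beta^2},\qquad \kappa=\frac{1-\beta^2}{1-\alpha\beta}-1 .$$
Therefore (2) yields, with $c_0=\alpha\gamma/(1-\beta^2)$,
$$\|\sqrt nK_1-c_0\bar N\|\le C\rho,\qquad \bar N=\frac{N+\kappa(\Pi N+N\Pi)}{\sqrt n}. \tag{9}$$

Let $\mathcal T(X)=X\bar N+\bar NX$. This operator has a kernel, but we show that the box constraint keeps errors away from it. Call a pair $i\ne j$ *tied* if $N_{ij}=0$, and put $\sigma_{ij}=1-2a_{ij}$. Let $\mathcal C$ be the cone of symmetric matrices $X$ with arbitrary diagonal, with $\sigma_{ij}X_{ij}\ge0$ on tied pairs, and with $X_{ij}=0$ on the other pairs.

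**Lemma 3.** *With probability $1-o(1)$, $\|\mathcal T(X)\|_F\ge c\epsilon\|X\|_F$ for all $X\in\mathcal C$.*

*Proof.* Let $P$ be the spectral projector of $\mathcal T^*\mathcal T$ on $[0,\epsilon^2]$. It commutes with transposition. Let $\mathcal U$ be the Frobenius unit ball of the symmetric matrices in its range. Parts 1 and 2 use only properties of $N$.

*Part 1: The range of $P$ is delocalized.* We use the isotropic local semicircle law [14, Theorem 2.12]. Let a Hermitian matrix have independent centered entries on and above the diagonal, each of variance $1/n$ and size $O(n^{-1/2})$. For fixed $\omega,D>0$ and deterministic unit vectors $a,b$, its resolvent $G(z)$ satisfies
$$|a^*G(z)b-m_{\rm sc}(z)a^*b|\le n^{\omega}(n\operatorname{Im}z)^{-1/2}$$
with probability at least $1-n^{-D}$ for large $n$. This holds simultaneously over bounded $z$ with $\operatorname{Im}z\ge n^{-1+\omega}$. Here $m_{\rm sc}$ is the Stieltjes transform of the semicircle law, and $|m_{\rm sc}|\le1$.

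The matrix $H_0=\mathrm iN/\sqrt n$ has this form after a constant rescaling and the addition of an independent diagonal of norm $O(n^{-1/2})$. At $z=x+\mathrm i\epsilon$, that diagonal changes the resolvent by $O(n^{-1/2}\epsilon^{-2})$. So $G=(H_0-z)^{-1}$ satisfies, for all $j$ and $|x|\le C$,
$$\|G^*e_j\|^2=\operatorname{Im}G_{jj}/\epsilon\le C/\epsilon,\qquad |e_j^{\mathsf T}G\mathbf e|\le n^{-1/4}.$$

Let $H=\mathrm i\bar N$ have orthonormal eigenvectors $\phi_a$ and eigenvalues $\mu_a$. A unit vector $v$ in its spectral subspace for $[x-\epsilon,x+\epsilon]$ obeys $\|(H-z)v\|\le2\epsilon$ and
$$v=G(H-z)v-\kappa\,G\mathbf e\,(\mathbf e^{\mathsf T}H_0v)-\kappa(\mathbf e+zG\mathbf e)(\mathbf e^{\mathsf T}v).$$
Hence $|v_j|^2\le C\epsilon$. Maximizing over $v$ gives $\sum_{b:|\mu_b-x|\le\epsilon}|\phi_b(j)|^2\le C\epsilon$. The operator $\mathrm i\mathcal T$ has eigenvectors $\phi_a\phi_b^*$ with eigenvalues $\mu_a+\mu_b$. Therefore
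$$\|P(e_ie_j^{\mathsf T})\|_F^2=\sum_{|\mu_a+\mu_b|\le\epsilon}|\phi_a(i)|^2|\phi_b(j)|^2\le C\epsilon. \tag{10}$$

*Part 2: Its elements have off-diagonal mass.* The entries of $\Pi N+N\Pi$ are $O(\rho)$, so $n\bar N_{ij}^2\ge N_{ij}^2/2$. For $d\in\mathbb R^n$,
$$n\|\mathcal T(\operatorname{diag}d)\|_F^2\ge\tfrac12\sum_{i,j}(d_i+d_j)^2N_{ij}^2=\sum_{i,j}d_i^2N_{ij}^2+d^{\mathsf T}(N\circ N)d\ge cn\|d\|^2.$$
The last step uses that $N\circ N$ has row sums at least $cn$ and eigenvalues at least $-C\sqrt n$. Split a unit-norm $U\in\mathcal U$ into its diagonal part $U_d$ and off-diagonal part $U_o$. Then $c\|U_d\|_F\le\epsilon+C\|U_o\|_F$, so $\|U_o\|_F\ge c$.

*Part 3: Random signs.* Given $N$, the signs on unordered tied pairs are i.i.d. with a fixed mean $\bar\sigma\in(-1,1)$. Define
$$\Xi(U)=\sum_{i<j\ \mathrm{tied}}(\sigma_{ij}-\bar\sigma)U_{ij}|U_{ij}| .$$
Since $\big|u|u|-v|v|\big|\le|u-v|(|u|+|v|)$, this process has sub-Gaussian increments on $\mathcal U$ for the metric $C\|U-U'\|_{\max}$.

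Let $M(t)$ be the covering number of $\mathcal U$ at radius $t$ in $\|\cdot\|_{\max}$. The dual Sudakov inequality [15, Section 3.3] states that $\sqrt{\log M(t)}\le C\,\mathbb E\|g\|_{\max}/t$, where $g$ is standard Gaussian in the span of $\mathcal U$. By (10), this is at most $C\sqrt{\epsilon\log n}/t$. Volume comparison also gives $M(t)\le(3/t)^{n^2}$ for $t\le1$. Dudley's bound [13] yields
$$\mathbb E\Big[\sup_{\mathcal U}\Xi\,\Big|\,N\Big]\le C\int_0^{n^{-2}}n\sqrt{\log(3/t)}\,dt+C\sqrt{\epsilon\log n}\int_{n^{-2}}^1\frac{dt}t=o(1).$$
The supremum is nonnegative, so it is $o(1)$ with probability $1-o(1)$.

Now use $(\sigma u)_+^2=(u^2+\sigma u|u|)/2$. For unit-norm $U\in\mathcal U$ and $X\in\mathcal C$, Cauchy–Schwarz and Part 2 give
$$\langle U,X\rangle_+^2\le\|U_d\|_F^2+\sum_{(i,j)\ \rm tied}(\sigma_{ij}U_{ij})_+^2\le\|U_d\|_F^2+\frac{1+|\bar\sigma|}2\|U_o\|_F^2+\Xi(U)\le1-c .$$
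Thus $\|PX\|_F^2\le1-c$, and $\|\mathcal T(X)\|_F\ge\epsilon\|X-PX\|_F\ge c\epsilon$. ∎

We return to the estimator. Condition on a graph with all the preceding properties, and apply Lemma 1 with $\delta=n^{-3}$ and a union bound. In particular, $\|\widehat K_j-K_j\|\le C/n$ for $j\le3$.

*Curvature.* Write $F(W+D)=F(W)-\mathcal LD$, where
$$\mathcal LD=\big(\sqrt n(D\widehat K_1+\widehat K_1D^{\mathsf T}),\ D\widehat K_2+\widehat K_2D^{\mathsf T}+D-D^{\mathsf T}\big).$$
For feasible $B$, let $\Delta=B-A$ and $D=W(B)-W$. Off the diagonal, $D_{ij}=w\Delta_{ij}$ and $\sigma_{ij}D_{ij}\ge0$.

Let $X\in\mathcal C$ be the symmetric part of $D$ with the untied pairs erased. On an untied pair, $D_{ij}D_{ji}\le0$. Hence $\|D-X\|_F\le\|D-D^{\mathsf T}\|_F$. The second component of $\mathcal L$ gives
$$\|D-X\|_F\le\|\mathcal LD\|_F+C\rho\|D\|_F .$$
The first component, (9) and Lemma 3 give
$$c\epsilon\|X\|_F\le\|\mathcal LD\|_F+C\|D-X\|_F+C\rho\|D\|_F .$$
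Since $\rho=o(\epsilon)$, we obtain
$$\|\mathcal LD\|_F^2\ge c\epsilon^2w^2\|\Delta\|_F^2\ge c\lambda\log n\,\|\Delta\|_F^2 . \tag{11}$$

*Noise.* Write $F(W)=(\sqrt n\,\xi_1,\xi_2)$ and $\eta_j=\widehat K_j-K_j$. By (4),
$$\xi_1=\eta_2-W\eta_1-\eta_1W^{\mathsf T},\qquad \xi_2=\eta_3+\eta_1-W\eta_2-\eta_2W^{\mathsf T}.$$
Both are skew, so $\mathcal L^*F(W)=2(\xi_2-\xi_2\widehat K_2-n\xi_1\widehat K_1)$.

Substitute $\widehat K_j=K_j+\eta_j$. In each entry, the terms linear in $\eta$ are fixed bilinear forms. The quadratic terms are bounded by products of spectral norms. Lemma 1 gives
$$\|\mathcal L^*F(W)\|_{\max}\le C\Big(\sqrt{\frac nT}\log n+\frac{n^2\log^2n}T\Big)\le\frac C{n\log^{10}n}. \tag{12}$$
Since $\|D\|_1\le2w\|\Delta\|_1$, we have $\langle F(W),\mathcal LD\rangle\le\lambda\|\Delta\|_1$ for large $n$.

*Contraction.* Let $\mathcal I$ be the set of wrong entries of $B^{(s)}$, and let $B$ solve (5). Comparing its objective with that of $A$ gives
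$$\tfrac12\|\mathcal LD\|_F^2\le\lambda\|\Delta\|_1+\lambda\big(\|\Delta_{\mathcal I}\|_1-\|\Delta_{\mathcal I^c}\|_1\big)\le2\lambda\sqrt{|\mathcal I|}\,\|\Delta\|_F .$$
By (11), $\|\Delta\|_F^2\le C|\mathcal I|/\log^2n$. Rounding leaves at most $4\|\Delta\|_F^2\le|\mathcal I|/4$ errors. There are initially fewer than $n^2$, so none remains after $\lceil\log_2n\rceil$ rounds. ∎

*Unknown process noise variance.* Suppose this variance is a fixed unknown $\sigma_\theta^2>0$. By (9),
$$\|\widehat K_1\|_F=\sigma_\theta^2c_0\sqrt{2p(1-p)}\,(1+O(\rho)).$$
Normalizing by the resulting estimate multiplies the correctly scaled moments by $t=1+O(\rho)$. This preserves (11) and replaces $(\xi_1,\xi_2)$ by $(t\xi_1,\,t\xi_2+(t-1)wN)$. The extra contribution to (12) is $O(\rho/n)$, so the conclusion is unchanged.

### F. Proof of Theorem 4(ii)

Condition on all edges except those between nodes 1 and 2. Let $W$ correspond to neither edge being present and $W'$ to both. These cases have probabilities $(1-p)^2$ and $p^2$, and
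$$W'=W+\tau uu^{\mathsf T},\qquad u=(e_1-e_2)/\sqrt2,\qquad\tau=-2w .$$
With probability $1-o(1)$, both matrices satisfy (8).

Let $S$ be the $T\times T$ lower shift, and put
$$\mathbf H=(I-S\otimes W)^{-1},\quad \mathbf H'=(I-S\otimes W')^{-1},\quad \mathbf U=I_T\otimes u,\quad h=(I-\beta S)^{-1}.$$
The stacked states have covariances $\mathbf H\mathbf H^{\mathsf T}$ and $\mathbf H'\mathbf H'^{\mathsf T}$. Write $O_*(x)$ for a matrix of spectral norm $O(x)$ and rank $O(T)$.

Since $u\perp\mathbf 1$, we have $\|u^{\mathsf T}W'^t-\beta^tu^{\mathsf T}\|\le(\beta+C\rho)^t-\beta^t$. Summing gives $\mathbf U^{\mathsf T}\mathbf H'=h\mathbf U^{\mathsf T}+O_*(\rho)$. The resolvent identity $\mathbf H'=\mathbf H(I+\tau\mathbf US\mathbf U^{\mathsf T}\mathbf H')$ then yields
$$\mathbf H'\mathbf H'^{\mathsf T}-\mathbf H\mathbf H^{\mathsf T}=\mathbf H\big[\tau\mathbf U(Sh+h^{\mathsf T}S^{\mathsf T})\mathbf U^{\mathsf T}+O_*(\rho/n)\big]\mathbf H^{\mathsf T}. \tag{13}$$
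Because $W_0u=\beta u$, we also have
$$\mathbf H\mathbf U=\mathbf Uh+\mathbf H\big(S\otimes(W-W_0)u\big)h=\mathbf Uh+\mathbf H\,O_*(\rho). \tag{14}$$

Let $g=h(Sh+h^{\mathsf T}S^{\mathsf T})h^{\mathsf T}$, which is $Sh^2h^{\mathsf T}$ plus its transpose. We have
$$(Sh^2h^{\mathsf T})_{st}=\sum_{r=1}^{\min(s,t)}(s-r)\beta^{s+t-2r-1}.$$
Extending the sum to all integers $r\le\min(s,t)$ changes it by $O(s\beta^{s+t})$. Hence $\|g-\bar g\|_F\le C$, where $\bar g$ is a symmetric Toeplitz matrix with summable coefficients independent of $T$.

Assign to $W'$ the noise covariance $(\nu/2)I-\tau\mathbf U\bar g\mathbf U^{\mathsf T}$. Assign $(\nu/2)I$ to every graph lacking this two-way link. For large $n$, both noises are stationary and satisfy Assumption 1.

Let $\boldsymbol\Sigma,\boldsymbol\Sigma'$ be the resulting covariances of the observations. Then $\|\boldsymbol\Sigma^{-1/2}\|\le\sqrt{2/\nu}$ and $\|\boldsymbol\Sigma^{-1/2}\mathbf H\|\le1$, also when $\alpha=1$. Substituting (14) into (13) gives
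$$\big\|\boldsymbol\Sigma^{-1/2}(\boldsymbol\Sigma'-\boldsymbol\Sigma)\boldsymbol\Sigma^{-1/2}\big\|_F\le\frac{C(\rho\sqrt T+1)}n=C\Big(\sqrt{\frac{T\log n}{n^3}}+\frac1n\Big)\to0 .$$
The Kullback–Leibler divergence between the two Gaussian laws is at most a constant times the square of this quantity. By Pinsker's inequality, their total variation distance tends to zero. The two conditional error probabilities of any estimator therefore sum to at least $1-o(1)$. Weighting them by $(1-p)^2$ and $p^2$ proves the claim. ∎
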